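# On the scrambling of quantum data by local Hamiltonians

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shallow Hardware Efficient Ansatz (HEA) cannot be trained on scrambled data, that is, on states whose small subsystems are all nearly maximally mixed. Quantum data is often produced by evolving a product state under a time-independent local Hamiltonian. Here energy conservation seems to protect the HEA, since for a random product state the local signal stays above an inverse polynomial forever. In this work we ask whether this protection always holds, and we prove that it does not. We construct a finite-range chain of $n$ qubits and a product state for which, after a time $\mathrm{poly}(n)/\epsilon$, every set of at most $n/8$ qubits is within $\epsilon+2^{-\Omega(n)}$ of maximally mixed. A Page-type bound holds up to half of the chain. With interactions of range $\mathcal O(\log k)$, the same construction gives approximate state $k$-designs, in polynomial time for every fixed $k$. Hence constant-local Hamiltonians can generate state designs, although they cannot generate unitary ones. Finally, on bounded-degree graphs we obtain exact scrambling in polylogarithmic time.

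## 1 Introduction

Quantum Machine Learning (QML) models process quantum data with parametrized circuits. A common choice is the Hardware Efficient Ansatz (HEA) [1]. Deep HEAs have barren plateaus [2], while shallow ones with local measurements can avoid them [3]. Leone, Oliviero, Cincio and Cerezo [4] showed that the data matters too: if the input state is scrambled, the whole landscape of a shallow HEA is flat.

The scrambled states of Ref. [4] are either Haar random or generated by Hamiltonians with Haar random eigenvectors. When the same authors simulated a Heisenberg chain acting on random product states, they saw something milder. The gradients saturated at a value that decays only polynomially with the number of qubits. Such a floor is natural, because the energy is a conserved sum of local observables [5, 6].

This suggests a question: *Can a time-independent local Hamiltonian ever turn a product state into data that defeats the HEA?* Choosing a state of zero energy does not settle it. The powers $H^2,H^3,\dots$ are also conserved few-body observables, so the initial state must imitate the maximally mixed state on these as well. One must then prove that all other few-body observables relax, and that they do so in a reasonable time.

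In this work we answer the question affirmatively. On a chain, any inverse-polynomial floor can be broken in polynomial time, simultaneously for all subsystems of up to $n/8$ qubits, and the late-time signal can be made exponentially small. The evolved states also form approximate state designs, which answers the state-design part of a question of Cui, Schuster, Mao, Huang and Brandão [6]. On bounded-degree graphs, the signal can be made to vanish exactly.

## 2 Framework

### 2.1 Hardware Efficient Ansatz and scrambled data

A HEA of depth $D$ is a circuit $U(\boldsymbol\theta)$ made of $D$ brickwork layers of two-qubit gates on a chain of $n$ qubits. Given an input $|\psi\rangle$ and an observable $O=\sum_i o_iP_i$, with $P_i$ Pauli operators, the loss is

$$f(\boldsymbol\theta)=\langle\psi|U^\dagger(\boldsymbol\theta)\,O\,U(\boldsymbol\theta)|\psi\rangle .$$

Its trivial value is $f_{trv}=2^{-n}\mathrm{Tr}[O]$. We write $|P|$ for the weight of a Pauli operator, $\psi=|\psi\rangle\langle\psi|$, and $\psi_\Lambda$ for the marginal on a set of qubits $\Lambda$. Following Ref. [4], let

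$$\mathcal I_\Lambda(\psi)=\big\|\psi_\Lambda-2^{-|\Lambda|}\mathbb 1\big\|_1 .$$

**Definition 1 (Scrambling).** A state is $(\ell,\epsilon)$-scrambled if $\mathcal I_\Lambda(\psi)\le\epsilon$ for every set $\Lambda$ of at most $\ell$ qubits, contiguous or not.

The notion used in Ref. [4] corresponds to logarithmic $\ell$ and exponentially small $\epsilon$. Since $U^\dagger P_iU$ acts on at most $2D|P_i|$ qubits, an $(\ell,\epsilon)$-scrambled input with $\ell\ge2D\max_i|P_i|$ satisfies [4, Theorem 1]

$$|f(\boldsymbol\theta)-f_{trv}|\le\epsilon\sum_i|o_i|\qquad\text{for all }\boldsymbol\theta. \tag{1}$$

### 2.2 Time-evolved data

A Hamiltonian has *range* $r$ if it is a sum of terms, each supported on $r$ consecutive qubits. Our data are states $|\psi_t\rangle=e^{-iHt}|\psi_0\rangle$, where $|\psi_0\rangle$ is a product of single-qubit states. There are no ancillas, measurements or time-dependent controls.

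**Definition 2 (State design).** A random state $|\psi\rangle$ is a $k$-design with error $\epsilon$ if $\|\mathbb E[\psi^{\otimes k}]-\mathbb E_{\rm Haar}[\psi^{\otimes k}]\|_1\le\epsilon$.

## 3 Trainability on time-evolved data

### 3.1 Review of the literature

Haar random states obey the Page-type bound $\mathbb E\,\mathcal I_\Lambda\le2^{|\Lambda|-n/2}$ [7, 8]. Local dynamics typically falls short of it. Huang [5] proved that, starting from a random product state on a nearest-neighbor chain, the mean entropy of intervals of $\ell\ge2$ qubits stays $\Omega(\ell/n)$ below its maximum at all times. Cui et al. [6] proved that no ensemble of constant-range evolutions on a chain is a unitary 2-design with error $o(1/n)$. They obtained designs from Hamiltonians whose range grows logarithmically with $n$, and asked whether constant locality suffices for state designs and pseudorandom states.

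On the positive side, generic local Hamiltonians produce extensive entropy at long times [9]. Under no-resonance conditions, infinitely long evolution randomizes the phases in the energy basis [10]. Ghosh et al. [11, 12] argued that a product state then looks Haar random if its energy distribution matches the infinite-temperature one, and they found numerical evidence that this happens in polynomial time. Hou, Hou and Yang [13] obtained state designs from random-matrix quenches and examined local Hamiltonians acting on ensembles of product states. Lashkari et al. [14] showed that Ising interactions scramble product states on random graphs whose degree grows with $n$.

To our knowledge, no time-independent constant-range chain has been proved to reach Page-type scrambling, or a state 2-design, from a product state in polynomial time.

### 3.2 A floor from energy conservation

We first restate the energy argument of Refs. [5, 6] for the HEA.

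**Proposition 1 (Typical data keeps its signal).** Let $H\ne0$ be traceless with range $r\ge2$, and let $|\psi_0\rangle$ be a product of independent Haar random qubits. Feed $|\psi_t\rangle$ to a HEA of depth $D\ge r$ whose gates form independent 2-designs, and measure $O=\sum_jZ_j$. Then

$$\mathbb E_{\psi_0}\Big[\inf_t\mathrm{Var}_{\boldsymbol\theta}f(\boldsymbol\theta)\Big]\ge3^{-r}\,15^{-rD}.$$

See App. A for the proof.

At fixed depth the variance is $\mathcal O(n)$ for a product input. Thus time evolution suppresses the average variance by at most a factor of order $n$, in line with the numerics of Ref. [4]. The argument relies on the initial state being random. We now show that its conclusion fails for well-chosen product states.

## 4 Scrambling on a chain

### 4.1 A toy model

Take $|\psi_0\rangle=|+\rangle^{\otimes n}$ and give each bitstring $a$ the energy $\sum_{q\le q'}g_{qq'}a_qa_{q'}$, with the phases $g_{qq'}t$ independent and uniform, as in a random diagonal circuit [15]. Let $P\ne\mathbb 1$ be a Pauli operator. All populations are equal, so the diagonal entries of $P$ contribute $2^{-n}\mathrm{Tr}[P]=0$ to $\langle P\rangle$. The off-diagonal entries acquire uncorrelated phases. Therefore $\mathbb E\langle P\rangle^2\le2^{-n}$.

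This model needs all-to-all couplings, because commuting terms of finite range create only bounded entanglement across a cut. Our idea is to run it in momentum space, where a weak local interaction couples all modes to each other. Two things are then needed: a product state that populates all momentum-space configurations equally, and local interactions that resolve these configurations well enough. Folding a ring of free fermions onto a line provides both.

### 4.2 The Hamiltonian and the initial state

Fix an odd prime $N$ and an odd integer $m\ge3$. Set $n=m(N-1)$ and $\omega=e^{2\pi i/N}$.

Consider first one species of fermions $c_x$, with $x\in\mathbb Z_N$, restricted to even particle number. Define

$$K=\frac1{2i}\sum_x\big(c_x^\dagger c_{x+1}-c_{x+1}^\dagger c_x\big),\qquad B_x=N\,c_{-x}^\dagger c_x,$$

$$|h_\pm\rangle=\prod_{x=1}^{(N-1)/2}\Big(\cos\frac{\pi x}N\pm i\sin\frac{\pi x}N\;c_x^\dagger c_{-x}^\dagger\Big)|\mathrm{vac}\rangle .$$

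We fold the ring by listing the modes in the order $0,1,-1,2,-2,\dots$, and we use this order to define Fock states. Let $z_p$ be the occupation of the $p$-th mode in the list. For $p=1,\dots,N-1$, we store the parity $y_p=z_1\oplus\dots\oplus z_p$ in qubit $p$. This identifies the even sector with the full Hilbert space of $N-1$ qubits. In this encoding,

$$|h_\pm\rangle=\bigotimes_{x=1}^{(N-1)/2}\Big[|0\rangle\otimes\Big(\cos\frac{\pi x}N|0\rangle\pm i\sin\frac{\pi x}N|1\rangle\Big)\Big]. \tag{2}$$

These are product states, whose even qubits form a right-handed or a left-handed helix.

Now take $m$ species, each with its own qubits, and place qubit $p$ of species $\alpha$ at site $m(p-1)+\alpha$ of the chain. For each nonempty $F\subseteq\{1,\dots,m\}$ and each $j\in\mathbb Z_N$, let

$$W_{F,j}=\frac1N\sum_{x\in\mathbb Z_N}\omega^{-2jx}\prod_{\alpha\in F}B^{(\alpha)}_x .$$

There are $J=N(2^m-1)$ such operators. They are Hermitian because $B_x^\dagger=B_{-x}$. Given a target time $T$, our Hamiltonian is

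$$H=H_0+\eta V,\qquad H_0=\sum_{\alpha=1}^mN^{-2\alpha}K^{(\alpha)},\qquad V=\sum_{F,j}g_{F,j}W_{F,j},\qquad\eta=\frac{\pi J}T . \tag{3}$$

The couplings $g_{F,j}$ are drawn once, independently and uniformly from $[-1,1]$. The initial state is $|\psi_0\rangle=|h_\pm\rangle^{\otimes m}$, with either sign. Throughout we set

$$\kappa=80N^{10m+6},\qquad\epsilon_t=\frac{\kappa t}{T^2},$$

and we assume $T\ge\kappa$. Then $H$ has range $3m+1$ and $\|H\|\le1$ (Lemma 1 below), so no time is hidden in the normalization. By on-site rotations of $H$, the initial state could equally be taken to be $|0\rangle^{\otimes n}$.

### 4.3 Formal statement

**Theorem 1 (Scrambling in polynomial time).** Let $m=7$, so that $H$ has range 22, and let $t\ge T$.

(i) With probability at least $1-3\cdot2^{-n/28}$ over $g$, the state $|\psi_t\rangle$ is $(n/8,\ \epsilon_t+2^{-n/28})$-scrambled.

(ii) For every set $\Lambda$ of at most $n/2$ qubits,

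$$\mathbb E_g\,\mathcal I_\Lambda(\psi_t)\le2\cdot2^{|\Lambda|-n/2}+8\cdot2^{-n/28}+\epsilon_t .$$

See App. B for the proof.

Choosing $T=\kappa/\epsilon$ gives $\epsilon_T=\epsilon$ at time $\mathrm{poly}(n)/\epsilon$. The effect also lasts, since $\epsilon_t\le\kappa/\sqrt T$ throughout $T\le t\le T^{3/2}$. For weak enough coupling it survives at infinite times.

**Proposition 2 (Exponentially small saturation).** Let $m=7$. For almost every $g$ and all sufficiently large $T$, depending on $n$ and $g$, the state $|\psi_t\rangle$ is $(n/8,\,2^{-n/28})$-scrambled at all times outside a set of upper density at most $2\cdot2^{-n/28}$.

See App. B for the proof.

Finally, the evolved states reproduce higher moments of the Haar measure on the whole chain.

**Theorem 2 (State designs from a single quench).** Let $m\ge3$ be odd and $2\le k\le2^{(m-1)/2}$. Over the choice of $g$, the state $|\psi_T\rangle$ is a $k$-design with error at most

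$$\frac{k\kappa}T+3mk^2\,2^{-n/m}.$$

See App. C for the proof.

## 5 Exact scrambling on sparse graphs

Theorem 1 reaches the exponential accuracy required in Ref. [4] when $T=2^{\delta n}$, for any fixed $\delta>0$. If the interactions may follow an arbitrary bounded-degree graph, polylogarithmic time suffices and the error disappears.

**Theorem 3 (Exact scrambling).** There is a constant $C$ with the following property. Let $\ell\ge1$ be an integer, let $L=4\ell+5$, and let $n\ge CL^6$ be a multiple of $2L$. Then there is a Hamiltonian $H$ for which $e^{-iH\pi L/2}|+\rangle^{\otimes n}$ is $(\ell,0)$-scrambled. Each term of $H$ has norm at most 1 and acts on at most 8 qubits, and each qubit belongs to at most 8 terms.

See App. D for the proof.

Take $\ell=\lceil\log^3n\rceil$. By Eq. (1), for large $n$ every HEA of logarithmic depth, measured with Pauli operators of logarithmic weight, has an exactly constant loss on this state.

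## 6 Implications of our results

### 6.1 Implications to QML

Consider the task of deciding the handedness of the helix in Eq. (2). At time zero it is easy, since $Y$ on qubit $2x$ of any species has expectation $\pm\sin(2\pi x/N)$. Theorem 1(i) and Eq. (1) show that a polynomial waiting time hides the label.

**Corollary 1 (Flat landscapes from local dynamics).** Let $m=7$, $0<\epsilon\le1$ and $T=\kappa/\epsilon$. With probability at least $1-6\cdot2^{-n/28}$, both states $e^{-iHT}|h_\pm\rangle^{\otimes7}$ satisfy

$$|f(\boldsymbol\theta)-f_{trv}|\le\big(\epsilon+2^{-n/28}\big)\sum_i|o_i|$$

for every HEA and observable with $D\max_i|P_i|\le n/16$, and for every $\boldsymbol\theta$.

For few-body measurements this covers linear depths. The bound is uniform in $\boldsymbol\theta$, so neither a good initialization nor knowledge of $H$ helps.

### 6.2 Implications to random state generation

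Setting $m=2\lceil\log_2k\rceil+1$ and $T=k\kappa/\epsilon$ in Theorem 2 gives the following.

**Corollary 2 (Constant range suffices).** For every fixed $k\ge2$, Hamiltonians of range $6\lceil\log_2k\rceil+4$ take a fixed product state to a $k$-design with error $\epsilon+2^{-\Omega(n)}$ in time $\mathrm{poly}(n)/\epsilon$.

The error can thus be far below the $\Omega(1/n)$ barrier for unitary designs. The counting argument of Ref. [6] also shows that the dependence of the range on $k$ is the right one.

**Proposition 3 (Range needed for a design).** Fix $|\psi_0\rangle$, and let $(H,t)$ be random, with $H$ of range $r$ and $\|tH\|\le\tau$. If $|\psi_t\rangle$ is a $k$-design with error $1/2$, then $R=4^rn$ satisfies

$$R\log_2(1+8k\tau R)\ge k(n-\log_2k)-1 .$$

See App. C for the proof.

For $\log^2n\le k\le\mathrm{poly}(n)$ and $\tau\le n^{\mathcal O(\log k)}$, this forces $r\in\Omega(\log k)$. Theorem 2 attains that range within that time.

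## 7 Discussion and conclusions

Energy conservation protects the shallow HEA on typical time-evolved data. We have shown that it gives no guarantee for a particular dataset, even when the initial states are unentangled and the dynamics is static and one-dimensional.

Our results are consistent with the lattice obstructions of Refs. [5, 6], in which the input is drawn independently of the Hamiltonian. Here the two are matched. In this respect the construction realizes the criterion of Refs. [11, 12], since the helix has exactly the infinite-temperature energy distribution for $H_0$. The mechanism is different, however. We use dephasing in a weakly perturbed free model, and we need no assumption about chaos or level statistics.

Several questions remain. Our chains are engineered, their sizes have the form $m(N-1)$, and we have not optimized the large exponent in $\kappa$. We prove nothing about scrambling in generic nearest-neighbor chains. We also do not know whether a chain can reach superpolynomial accuracy in polynomial time, as the sparse graphs of Theorem 3 do. The pseudorandomness part of the question in Ref. [6] remains open.

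## A Proof of Proposition 1

The variance involves only second moments, so we may take the gates to be uniformly random Cliffords. The distribution of $U$ is invariant under a final layer of random Paulis. This removes the mean of $f$ and the cross terms between different $Z_j$, leaving

$$\mathrm{Var}_{\boldsymbol\theta}f=\sum_j\sum_P\Pr\big[UPU^\dagger=\pm Z_j\big]\,\langle P\rangle_t^2 .$$

Let $\mathcal P_r$ be the set of non-identity Paulis supported within $r$ consecutive qubits. Take $P\in\mathcal P_r$, and let $j$ be its rightmost qubit. Each gate that meets the current support sends its part of the operator, with probability $1/15$, to $\pm Z$ on whichever of its two qubits is nearer to $j$. Suppose this always happens. Then at most $r$ gates per layer are involved, and each factor moves one site toward $j$ per layer, after waiting at most one layer. The result is $\pm Z_j$. Hence $\mathrm{Var}_{\boldsymbol\theta}f\ge15^{-rD}\sum_{P\in\mathcal P_r}\langle P\rangle_t^2$.

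Write $H=\sum_{P\in\mathcal P_r}\lambda_PP$. By energy conservation and Cauchy–Schwarz,

$$\sum_{P\in\mathcal P_r}\langle P\rangle_t^2\ge\frac{\langle H\rangle_0^2}{\sum_P\lambda_P^2}\qquad\text{for all }t.$$

The claim follows from $\mathbb E_{\psi_0}\langle H\rangle_0^2=\sum_P3^{-|P|}\lambda_P^2$. ∎

## B Proof of Theorem 1 and Proposition 2

### B.1 Reduction to random phases

Let $\tilde c_q=N^{-1/2}\sum_x\omega^{-qx}c_x$ be the momentum modes. Their Fock states form a basis $|a\rangle=|a_1\rangle\otimes\dots\otimes|a_m\rangle$. Each $a_\alpha\in\{0,1\}^{\mathbb Z_N}$ has even weight, and so takes

$$d=2^{N-1}=2^{n/m}$$

values. We write $M_{ab}=\langle a|M|b\rangle$ for matrix elements in this basis.

View $a_\alpha$ as the polynomial $a_\alpha(X)=\sum_{q=0}^{N-1}a_{\alpha,q}X^q$, and define an integer vector $w(a)\in\mathbb Z^J$ by

$$\prod_{\alpha\in F}a_\alpha(X)=\sum_{j\in\mathbb Z_N}w_{F,j}(a)X^j\pmod{X^N-1}. \tag{4}$$

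We use three lemmas, which are proved in App. E.

**Lemma 1.** $H$ has range $3m+1$, and $\|H\|\le1$.

**Lemma 2.** $|\langle a|\psi_0\rangle|=2^{-n/2}$ for every $a$.

**Lemma 3.** Each $|a\rangle$ is an eigenvector of $H_0$, with eigenvalue denoted $E_a$. One has $V_{aa}=g\cdot w(a)$, and $V_{ab}=0$ whenever $a\ne b$ and $E_a=E_b$. Moreover, $\|\psi_t-\chi_t\|_1\le\epsilon_t$ for $t\ge T$, where

$$|\chi_t\rangle=\sum_a\langle a|\psi_0\rangle\,e^{-it(E_a+\eta\,g\cdot w(a))}|a\rangle .$$

By Lemma 2,

$$|\chi_t\rangle=2^{-n/2}\sum_a\xi_a\,e^{-i\varphi\cdot w(a)}|a\rangle,\qquad\varphi=\eta tg\bmod2\pi, \tag{5}$$

where the $\xi_a$ have modulus one and do not depend on $g$.

Each entry of $\eta tg$ is uniform on an interval that winds $Jt/T$ times around the circle. At $t=T$, the vector $\varphi$ is therefore exactly uniform on the torus. For any $t\ge T$, its density relative to the uniform measure is at most $(1+1/J)^J\le e$. Writing $\mathbb E_\varphi$ for the uniform average, we have $\mathbb E_g\le e\,\mathbb E_\varphi$ on nonnegative functions of $\varphi$.

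Finally, let $\hat a_\alpha=a_\alpha(\omega)\in\mathbb C$. This number determines $a_\alpha$. Indeed, since $N$ is prime, an integer polynomial of degree less than $N$ that vanishes at $\omega$ is a multiple of $1+X+\dots+X^{N-1}$. Two distinct strings with the same value would then differ in all $N$ positions, which is impossible when both have even weight. Evaluating Eq. (4) at $\omega$ gives

$$\prod_{\alpha\in F}\hat a_\alpha=\sum_jw_{F,j}(a)\,\omega^j. \tag{6}$$

Thus every linear relation among vectors $w(a)$ also holds among these products.

### B.2 Counting equal frequencies

For $a\ne b$, let $\mu(a,b)$ be the number of pairs $(a',b')$ with $w(a')-w(b')=w(a)-w(b)$. We claim that

$$\mu(a,b)\le d,\qquad\text{and }\mu(a,b)=1\text{ if }a,b\text{ differ in at least three species.} \tag{7}$$

Set $s_\alpha=\hat a_\alpha-\hat b_\alpha$. Equation (6) with $|F|=1$ shows that $\hat a'_\alpha=\hat a_\alpha+\rho_\alpha$ and $\hat b'_\alpha=\hat b_\alpha+\rho_\alpha$ for some numbers $\rho_\alpha$, which determine $(a',b')$. With $F=\{\alpha,\beta\}$ it then gives

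$$\rho_\alpha s_\beta+\rho_\beta s_\alpha=0\qquad(\alpha\ne\beta).$$

Choose $\alpha$ with $s_\alpha\ne0$. Then $\rho_\alpha$ determines every other $\rho_\beta$. It takes at most $d$ values, because $b'_\alpha$ does. This proves the first claim.

If three of the $s_\alpha$ are nonzero, the three ratios $\rho_\alpha/s_\alpha$ are pairwise opposite, so they vanish. Then all $\rho_\beta$ vanish, which proves the second claim.

### B.3 Proof of Theorem 1

Let $P\ne\mathbb 1$ be a Pauli operator. In the state of Eq. (5), its diagonal entries contribute $2^{-n}\mathrm{Tr}[P]=0$, so

$$\langle P\rangle_\chi=2^{-n}\sum_{a\ne b}\bar\xi_a\xi_bP_{ab}\,e^{i\varphi\cdot(w(a)-w(b))}.$$

We group the terms by frequency and apply Cauchy–Schwarz within each group, as in standard equilibration bounds [16]. Using Eq. (7) and $\sum_{a,b}|P_{ab}|^2=2^n$, we get

$$\mathbb E_\varphi\langle P\rangle_\chi^2\le4^{-n}\sum_{a\ne b}\mu(a,b)|P_{ab}|^2\le d\,2^{-n}. \tag{8}$$

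Comparing the trace norm with the Hilbert–Schmidt norm gives, for any state,

$$\mathcal I_\Lambda^2\le\sum_{P\ne\mathbb 1,\ \mathrm{supp}(P)\subseteq\Lambda}\langle P\rangle^2. \tag{9}$$

*Part (i).* Let $Q=\sum_{1\le|P|\le n/8}\langle P\rangle^2$. The number of terms is at most

$$\sum_{j\le n/8}3^j\binom nj\le21^{n/8}\Big(1+\frac3{21}\Big)^n\le2^{3n/4}.$$

Since $d=2^{n/7}$, Eq. (8) gives $\mathbb E_gQ(\chi_t)\le e\,2^{-3n/28}$. By Markov's inequality, $Q(\chi_t)\le2^{-n/14}$ except with probability at most $e\,2^{-n/28}$. In that case Eq. (9) shows that $\chi_t$ is $(n/8,2^{-n/28})$-scrambled. Lemma 3 transfers the bound to $\psi_t$ at the cost $\epsilon_t$.

*Part (ii).* By Eqs. (7) and (8),

$$\mathbb E_\varphi\langle P\rangle_\chi^2\le2^{-n}+d\,4^{-n}\sum_{|F|=2}\ \sum_{a,b\text{ equal outside }F}|P_{ab}|^2 .$$

Let $\Lambda_\alpha$ be the qubits of $\Lambda$ in species $\alpha$. Fix $F$ and sum the inner term over all Paulis on $\Lambda$, including the identity. The result factorizes over species:

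- A species $\alpha\in F$ contributes $4^{|\Lambda_\alpha|}d\le2^{|\Lambda_\alpha|}d^2$.
- A species $\alpha\notin F$ contributes $\sum_{a_\alpha}\sum_{P_\alpha}\langle a_\alpha|P_\alpha|a_\alpha\rangle^2\le2^{|\Lambda_\alpha|}d$, since the sum over $P_\alpha$ is $2^{|\Lambda_\alpha|}$ times the purity of a marginal.

The product is at most $2^{|\Lambda|+n}d^2$, and there are 21 choices of $F$. For $|\Lambda|\le n/2$, Eq. (9) now gives

$$\mathbb E_g\,\mathcal I_\Lambda(\chi_t)^2\le e\big(2^{2|\Lambda|-n}+21\,d^3\,2^{|\Lambda|-n}\big)\le e\big(2^{2|\Lambda|-n}+21\cdot2^{-n/14}\big).$$

Jensen's inequality and Lemma 3 complete the proof. ∎

### B.4 Proof of Proposition 2

For almost every $g$, the entries of $g$ are linearly independent over $\mathbb Q$. The numbers $g\cdot w(a)$ are then distinct. By Lemma 3, the compression of $V$ to each eigenspace of $H_0$ is diagonal, with these numbers as its entries.

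Degenerate perturbation theory now applies as $\eta\to0$. The eigenvectors $|a_\eta\rangle$ of $H$ converge to the $|a\rangle$, and their eigenvalues are $E_a+\eta\,g\cdot w(a)+\mathcal O(\eta^2)$. For small $\eta>0$ the spectrum is therefore simple, and pairs $(a,b)$ and $(a',b')$ can have the same energy difference only if $w(a)-w(b)=w(a')-w(b')$.

Let $p_a=|\langle a_\eta|\psi_0\rangle|^2$. By Eq. (7) and the grouping used in Eq. (8), the infinite-time average of $\langle P\rangle_t^2$ is at most

$$\Big(\sum_ap_a\langle a_\eta|P|a_\eta\rangle\Big)^2+d\sum_{a,b}p_ap_b\,|\langle a_\eta|P|b_\eta\rangle|^2 .$$

By Lemma 2, this tends to $d\,2^{-n}$ for $P\ne\mathbb 1$. For large $T$, the time average of $Q(\psi_t)$ is thus at most $2\cdot2^{-3n/28}$. The claim follows from Markov's inequality and Eq. (9). ∎

## C Proof of Theorem 2 and Proposition 3

### C.1 Most frequencies identify their tuple

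We use Jennrich's uniqueness argument for tensor decompositions [17], with the grouping of factors of Ref. [18]. Write $m=2s+1$, so that $k\le2^s$. To a tuple $\mathbf a=(a^1,\dots,a^k)$ associate

$$u_i=\bigotimes_{\alpha=1}^{s}\binom1{\hat a^i_\alpha},\qquad v_i=\bigotimes_{\alpha=s+1}^{2s}\binom1{\hat a^i_\alpha},\qquad\zeta_i=\hat a^i_m .$$

Call $\mathbf a$ *good* if the $u_i$ are linearly independent, the $v_i$ are linearly independent, and the $\zeta_i$ are distinct.

**Claim.** If $\mathbf a$ is good and $\sum_iw(a^i)=\sum_iw(b^i)$, then $\mathbf b$ is a permutation of $\mathbf a$.

To see this, define $A(\zeta)=\sum_i(\zeta_i-\zeta)u_iv_i^{\mathsf T}$, and let primes denote the data of $\mathbf b$. The entries of $A(\zeta)$ are combinations of the sums $\sum_i\prod_{\alpha\in F}\hat a^i_\alpha$. By Eq. (6), $A(\zeta)=A'(\zeta)$ for all $\zeta$.

For generic $\zeta$ this matrix has rank $k$, so the $u_i'$ are independent, and so are the $v'_i$. Its rank is then $k$ minus the multiplicity of $\zeta$ among the $\zeta_i$, and also among the $\zeta_i'$. After relabeling, $\zeta'_i=\zeta_i$.

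The column space of $A(\zeta_i)$ is both $\mathrm{span}\{u_j:j\ne i\}$ and $\mathrm{span}\{u'_j:j\ne i\}$. Intersecting over all $i\ne j$ shows that $u_j$ and $u_j'$ are parallel. Both have first entry 1, so they are equal. Row spaces give $v_j=v'_j$ in the same way. Hence $\hat a^j_\alpha=\hat b^j_\alpha$ for all $j$ and $\alpha$, which proves the claim.

Next, let $\gamma$ be the fraction of tuples that are not good. Draw $a^1,\dots,a^k$ uniformly, one after another. Since $i-1<2^s$, some nonzero linear functional annihilates $u_1,\dots,u_{i-1}$. Its value on $u_i$ is a nonzero polynomial of degree at most $s$ in independent variables, each uniform on $d$ complex numbers. By the Schwartz–Zippel lemma, it vanishes with probability at most $s/d$. The same holds for the $v_i$, so

$$\gamma\le\frac{2ks}d+\frac{k(k-1)}{2d}\le\frac{mk^2}d .$$

### C.2 Proof of Theorem 2

At $t=T$ the phases $\varphi$ are uniform. Therefore $M=\mathbb E_g[\chi_T^{\otimes k}]$ connects $|\mathbf a\rangle$ and $|\mathbf b\rangle$ only if $\sum_iw(a^i)=\sum_iw(b^i)$.

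Let $\Pi$ project onto the good tuples and $\Pi_{\rm sym}$ onto the symmetric subspace. These projectors commute. The entries of a good tuple are distinct, and the phases $\xi$ cancel between permuted tuples. The claim thus gives

$$M\Pi=2^{-nk}k!\,\Pi_{\rm sym}\Pi,\qquad\mathrm{Tr}[M\Pi]=1-\gamma .$$

In particular $M\Pi$ is Hermitian, so $M$ commutes with $\Pi$.

The Haar moment is $M_{\rm Haar}=c\,2^{-nk}k!\,\Pi_{\rm sym}$, where $c=\prod_{i=0}^{k-1}(1+i2^{-n})^{-1}$ lies between $1-k^22^{-n-1}$ and 1. Both $M$ and $M_{\rm Haar}$ have unit trace and dominate the positive operator $cM\Pi$. Hence

$$\|M-M_{\rm Haar}\|_1\le2\big(1-c(1-\gamma)\big)\le2\gamma+k^22^{-n}\le\frac{3mk^2}d .$$

Finally, Lemma 3 gives $\|\psi_T^{\otimes k}-\chi_T^{\otimes k}\|_1\le k\epsilon_T=k\kappa/T$. ∎

### C.3 Proof of Proposition 3

The operator $tH$ has at most $R$ Pauli coefficients, each in $[-\tau,\tau]$. Round them toward zero to multiples of $1/(4kR)$. This changes $tH$ by at most $1/(4k)$ in operator norm, and hence $\psi_t^{\otimes k}$ by at most $1/2$ in trace norm.

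It follows that $M_{\rm Haar}$ is within trace norm 1 of a state of rank at most $(1+8k\tau R)^R$. Such a state must have rank at least half the dimension of the symmetric subspace. That dimension is at least $(2^n/k)^k$, and taking logarithms gives the result. ∎

## D Proof of Theorem 3

### D.1 The graph

Split the qubits into two equal halves, and split each half into blocks of $L$ qubits. Let $A$ be the sum modulo 2 of the adjacency matrices of three independent random perfect matchings between the halves. This graph has degree at most 3.

For a set of qubits $S$, let $AS$ be the set of qubits with an odd number of neighbors in $S$. Let $b(S)$ be the number of blocks that contain an odd number of elements of $AS$. We show, by the usual argument for expander codes [19], that some choice of $A$ satisfies

$$b(S)\ge|S|/3\qquad\text{whenever }|S|\le L^2. \tag{10}$$

Both sides are additive over the two halves, so assume that $S$ lies in one half and has size $s\ge1$. Reveal its $3s$ partners one by one. Each lands in a previously visited block with conditional probability at most $3sL/(n/2-s)\le12sL/n$.

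If $b(S)<s/3$, then fewer than $s/3$ blocks are visited exactly once. Hence fewer than $5s/3$ blocks are visited, and more than $4s/3$ of the visits are repeats. By a union bound, Eq. (10) fails with probability at most

$$2\sum_{s=1}^{L^2}\Big(\frac{en}{2s}\Big)^s2^{3s}\Big(\frac{12sL}n\Big)^{4s/3}\le2\sum_{s\ge1}\big(300L^2n^{-1/3}\big)^s .$$

This is less than 1 when $n\ge10^9L^6$. Fix a graph satisfying Eq. (10).

Let $\Gamma$ be the product of controlled-$Z$ gates on its edges. In the graph state $\Gamma|+\rangle^{\otimes n}$, a Pauli operator has nonzero expectation only if it is proportional to $X_SZ_{AS}$ for some $S$.

### D.2 The dynamics

Let $H'$ be the sum over blocks of the perfect state transfer chain [20]

$$\sum_{j=1}^{L-1}\frac{\sqrt{j(L-j)}}{2L}\big(Y_jY_{j+1}+Z_jZ_{j+1}\big),$$

and let $U=e^{-iH'\pi L/2}$. After a Jordan–Wigner transformation with strings of $X$ operators, the one-particle Hamiltonian of a block is $2\hat J_x/L$ for spin $(L-1)/2$. Since $L\equiv1\pmod4$, the rotation $e^{-i\pi\hat J_x}$ maps mode $j$ exactly to mode $\bar j=L+1-j$.

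The strings are reflected as well [21]. Up to phases, conjugation by $U$ therefore acts in a block $\mathcal B$ as

$$X_j\mapsto X_{\bar j},\qquad Y_j\mapsto Z_{\bar j}X_{\mathcal B},\qquad Z_j\mapsto Y_{\bar j}X_{\mathcal B},$$

where $X_{\mathcal B}$ is the product of $X$ over the block. For any Pauli operator $P$ we get

$$U^\dagger PU\propto P'\prod_{\mathcal B\text{ odd}}X_{\mathcal B},\qquad|P'|=|P| .$$

Here a block is called odd if $P'$ has an odd number of $Y$ and $Z$ factors in it.

Suppose that $1\le|P|\le L-4$ and that $P$ has nonzero expectation in $U\Gamma|+\rangle^{\otimes n}$. Then $U^\dagger PU\propto X_SZ_{AS}$ with $S\ne\emptyset$. The $Y$ and $Z$ factors of $P'$ sit exactly on $AS$, so the number of odd blocks is $b=b(S)$, and $b\le|P|$. The set $S$ differs from the union of the odd blocks in at most $|P|$ qubits. Thus

$$bL-|P|\le|S|\le bL+|P|\le L^2 .$$

Equation (10) now gives $b\ge1$ and $3b\ge bL-|P|$. Hence $|P|\ge L-3$, a contradiction.

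Finally, set $H=\Gamma H'\Gamma$, so that $e^{-iH\pi L/2}|+\rangle^{\otimes n}=\Gamma U\Gamma|+\rangle^{\otimes n}$. Conjugation by $\Gamma$ multiplies Pauli weights by at most 4, and $4\ell\le L-4$. Every Pauli operator of weight between 1 and $\ell$ therefore has zero expectation in this state. Each bond of $H'$ becomes a term of norm at most $1/2$ on at most 8 qubits, and each qubit lies in at most 8 such terms. ∎

## E Useful Lemmas

**Proof of Lemma 1.** A fermion bilinear in the modes at positions $p\le p'$ of the list involves only $z_p,\dots,z_{p'}$, and it preserves their total parity. With $y_0=y_N=0$ we have $z_i=y_{i-1}\oplus y_i$, so the bilinear acts only on qubits with labels between $p-1$ and $p'$.

Neighbors on the ring are at most two positions apart in the list. A hopping term therefore acts on at most four consecutive qubits of one species, which span $3m+1$ sites. The modes $\pm x$ are adjacent or equal, so $\prod_{\alpha\in F}B^{(\alpha)}_{\pm x}$ spans at most $3m$ sites.

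For the norm, $\|H_0\|\le\frac N2\sum_\alpha N^{-2\alpha}\le\frac12$. Also $\|W_{F,j}\|\le N^m$ and $J\le N^{m+1}$, so $\|\eta V\|\le\pi J^2N^m/\kappa\le\frac12$. ∎

**Proof of Lemma 2.** We show that $|h_+\rangle$ is the ground state of a Kitaev chain [22] in momentum space. Direct substitution shows that $|h_+\rangle$ is annihilated by $\cos(\pi x/N)\,c_x-i\sin(\pi x/N)\,c_{-x}^\dagger$ for every $|x|\le(N-1)/2$. Multiplying by $2e^{-i\pi x/N}$ gives

$$\big[(1+\omega^{-x})c_x+(\omega^{-x}-1)c_{-x}^\dagger\big]|h_+\rangle=0 .$$

Multiply by $N^{-1/2}\omega^{-qx}$ and sum over $x$. The result is $(\tilde c_q+\tilde c_{q+1}+\tilde c_{q+1}^\dagger-\tilde c_q^\dagger)|h_+\rangle=0$. Since $(\tilde c_{q+1}+\tilde c_{q+1}^\dagger)^2=\mathbb 1$, this is equivalent to

$$(\tilde c_{q+1}+\tilde c_{q+1}^\dagger)(\tilde c_q^\dagger-\tilde c_q)|h_+\rangle=|h_+\rangle .$$

Up to a sign, the operator on the left flips the occupations of modes $q$ and $q+1$. Such flips connect all strings of even weight, so all $d$ amplitudes of $|h_+\rangle$ have the same modulus.

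The same holds for $|h_-\rangle=e^{i\pi\hat N/2}|h_+\rangle$, where $\hat N$ is the particle number. Taking the tensor product over species proves the lemma. ∎

**Proof of Lemma 3.** In momentum space,

$$K=\sum_q\sin\frac{2\pi q}N\;\tilde c_q^\dagger\tilde c_q,\qquad B_x=\sum_{q,q'}\omega^{(q+q')x}\,\tilde c_q^\dagger\tilde c_{q'}. \tag{11}$$

Thus $H_0$ is diagonal, and $\langle a_\alpha|B_x|a_\alpha\rangle=a_\alpha(\omega^{2x})$. As $N$ is odd, Fourier inversion in Eq. (4) gives $\langle a|W_{F,j}|a\rangle=w_{F,j}(a)$. Hence $V_{aa}=g\cdot w(a)$.

*Energy denominators.* For $q\ne q'$ in $\mathbb Z_N$, with $N$ odd,

$$\Big|\sin\frac{2\pi q}N-\sin\frac{2\pi q'}N\Big|=2\Big|\cos\frac{\pi(q+q')}N\Big|\,\Big|\sin\frac{\pi(q-q')}N\Big|\ge2\cdot\frac1N\cdot\frac2N .$$

Suppose that $a\ne b$ and $V_{ab}\ne0$. By Eq. (11), in each species either nothing changes or exactly one particle moves. If $\alpha$ is the first species that changes, then

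$$|E_a-E_b|\ge4N^{-2\alpha-2}-2\sum_{\beta>\alpha}N^{-2\beta}\ge\Big(4-\frac94\Big)N^{-2\alpha-2}\ge\Delta,\qquad\Delta=N^{-2m-2}.$$

In particular, $V$ has no off-diagonal entries between equal energies.

*Error of the effective evolution.* We use a first-order Schrieffer–Wolff argument [23]. By Eq. (11), the absolute values in any row of $B_x$ sum to at most $N^2$. Those in any row of $V$ therefore sum to at most $\nu=JN^{2m}$.

Let $\bar V$ be the diagonal part of $V$, and let $\bar H=H_0+\eta\bar V$, so that $|\chi_t\rangle=e^{-i\bar Ht}|\psi_0\rangle$. Define $G_{ab}=V_{ab}/(E_a-E_b)$ when $E_a\ne E_b$, and $G_{ab}=0$ otherwise. Then $[H_0,G]=V-\bar V$. The Schur test gives $\|V\|,\|\bar V\|\le\nu$ and $\|G\|\le\nu/\Delta$. Moreover,

$$H(\mathbb 1-\eta G)-(\mathbb 1-\eta G)\bar H=-\eta^2(VG-G\bar V).$$

Differentiate $e^{-iH(t-s)}(\mathbb 1-\eta G)e^{-i\bar Hs}$ with respect to $s$, and integrate from $0$ to $t$. This gives

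$$\big\|e^{-iHt}-e^{-i\bar Ht}\big\|\le\frac{2\eta\nu}\Delta+\frac{2\eta^2\nu^2t}\Delta\le\frac{4\eta^2\nu^2t}\Delta ,$$

where we used $\eta\nu t\ge1$ for $t\ge T$. Since $J\le N^{m+1}$, we conclude that

$$\|\psi_t-\chi_t\|_1\le\frac{8\eta^2\nu^2t}\Delta=8\pi^2J^4N^{6m+2}\frac t{T^2}\le\frac{\kappa t}{T^2}=\epsilon_t .\qquad∎$$
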